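\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\sgn}{\mathop{\rm sgn}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\bf Optimal On-Line Learning from Structurally Biased Data: Strong Bias is Asymptotically Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We find the optimal learning curve of a large ($N\to\infty$) perceptron trained on-line on Gaussian inputs with an $O(N^0)$ bias. The optimum is taken over all loss functions and all schedules with bounded relative step size. For a general single-index teacher the curve is given exactly by the value of a scalar control problem of Witsenhausen type. The price of the bias, i.e.\ the factor $\Pi$ by which it multiplies the number of examples needed, is non-monotonic. It exceeds one for every non-zero bias, yet returns to one when the bias becomes strong. This recovery is achieved by quantised updates, and is impossible with a convex loss. For a perceptron teacher $\Pi$ is bounded, uniformly in the bias strength $\kappa$ and in the accuracy demanded. The optimal generalisation error then decays as $0.88\,\Pi/t$, where $\Pi-1$ is of order $\kappa$ for weak bias and, up to logarithms, of order $\kappa^{-1/2}$ for strong bias. Rules which obey the usual stability condition on the learning rate pay a price of at least order $\sqrt\kappa$.
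\end{abstract}

\tableofcontents

\section{Introduction}

On-line learning in a perceptron \cite{rosenblatt} is one of the few problems where it is known which algorithm is best. Kinouchi and Caticha \cite{KC} considered rules which add a multiple of the current input to the weights, the multiple being a function of the student's field and the teacher's answer. In present-day language this is plain stochastic gradient descent with an arbitrary loss and schedule. For centred isotropic inputs they found the optimal rule, whose generalisation error after $tN$ examples decays as $0.88/t$. Their variational method was extended to multi-layer networks \cite{RS}, and the underlying large $N$ limit has been made rigorous for wide classes of models \cite{RU,BGJ,CPPS,GJ}. These theories rest on the fact that a single example has little effect on the student's response to the next one.

That fact fails as soon as the input components have a non-zero mean. The second-moment matrix then has an eigenvalue of order $N$ \cite{LKS}, whose effect on linear learning was studied in \cite{SB}. Rae, Heimel and Coolen \cite{RHC} analysed the perceptron rule in this situation. They observed that the overlap $S$ of the weights with the mean input makes jumps of order one, that it stays random for $N\to\infty$, and that over short times it is confined to a lattice. They also proposed extending the theory of optimal rules to biased data. To our knowledge this has not been done. The method of \cite{KC} optimises each step separately, and this is no longer permissible: each update now corrupts the field on which the following updates must be based.

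In this paper we carry out the optimisation. We first show that the optimal learning curve is determined by a control problem for $S$ alone, in which the controller has no memory (Theorem \ref{thm:main}). We then calculate how the price of the bias depends on its strength $\kappa$. No rule avoids paying a price (Theorem \ref{thm:finite}), but the price disappears for $\kappa\to\infty$ (Theorem \ref{thm:strong}). The explanation lies in the lattice noticed in \cite{RHC}. If the updates are rounded to multiples of a small unit, a strong bias magnifies this unit into a lattice spacing larger than the spread of the student's field, so that $S$ can be removed from the field although it is never stored. For a perceptron teacher we obtain bounds which are uniform in the accuracy, and we determine the order of the correction to the $0.88/t$ law for weak and for strong bias (Theorem \ref{thm:perceptron}). Here a different mechanism takes over at late times: the ordinary perceptron rule serves to carry $S$ back to its proper lattice site.

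Two ideas come from elsewhere. Quantising a state so that a later, memoryless controller can decode it is the idea behind Witsenhausen's counterexample \cite{W,MS,GPS}; see \cite{PS} for an infinite-horizon relative and \cite{T} for modulo reduction in communication. Alternating aggressive steps with steps that repair the damage along outlying eigenvectors is the idea behind \cite{O,G,K}. Those works reduce the dependence on a spectral gap to a logarithmic one, for a given loss. The present question concerns the exact optimum over all losses, where not even a constant factor may be lost.

\section{Definitions}

The inputs are independent copies of $\bxi=\bA+\bv\in\mathbb R^N$, where $\bv$ is a standard Gaussian vector and $|\bA|^2=\kappa N$ with $\kappa>0$. Up to scale these have the mean and covariance of the binary inputs of \cite{RHC}, with $\kappa=a^2/(1-a^2)$. (With binary inputs an unrestricted rule could read the whole of $\bxi$ from the digits of a single field.) The teacher vector is $\bB+\beta\bA/|\bA|^2$, with $\bB\perp\bA$, $|\bB|=1$ and $\beta$ fixed. The student vector is written as $\bJ=\bW+S\bA/|\bA|^2$, with $\bW\perp\bA$. The teacher and student fields are
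\[
k=\beta\zeta+y,\qquad u=S\zeta+\bW\cdot\bv,\qquad\text{with}\quad y=\bB\cdot\bv,\quad \zeta=1+\frac{z}{\sqrt{\kappa N}},\quad z=\frac{\bA\cdot\bv}{|\bA|}.
\]
The teacher's answer $T\in\mathbb R$ is drawn from a fixed distribution $P(\cdot|k)$. We denote averages by $\bra\cdots\ket$, and assume only that $\bra y|T\ket$ does not vanish identically when $k=\beta+y$. The perceptron teacher is $T=\sgn k$.

A \emph{rule} is a sequence of measurable functions $F_m(u,T)$, which may depend on all parameters of the problem, including $N$. It acts by
\begin{equation}
\bJ_{m+1}=\bJ_m+N^{-1}F_m(u_m,T_m)\,\bxi_m ,
\label{eq:rule}
\end{equation}
starting from a unit vector orthogonal to $\bA$ and $\bB$. The iteration number thus replaces the slow argument $|\bJ|$ of the rules in \cite{RHC}. We call a rule \emph{convex} if each $F_m$ is non-increasing in $u$, as for gradient descent on a convex loss. We call it \emph{$\eta$-Lipschitz} if each $F_m$ is $\eta$-Lipschitz in $u$. With $Q=\bW^2$, $R=\bW\cdot\bB$ and $\bv_\perp$ the part of $\bv$ orthogonal to $\bA$, one step gives
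\begin{equation}
N\Delta Q=2F\,\bW\cdot\bv+F^2|\bv_\perp|^2/N,\qquad N\Delta R=Fy,\qquad \Delta S=\kappa\zeta F .
\label{eq:increments}
\end{equation}

Progress is measured by the angle $\theta\in[0,\pi/2]$ between the lines through $\bW$ and $\bB$, or by $\Lambda=-\log\sin^2\theta=-\log(1-R^2/Q)$. We fix a target $\theta_*\in(0,\pi/2)$. For $K\in(0,\infty]$ we define the event of success by time $t$ with relative step size at most $K$:
\[
\cA(t,K)=\{\text{for some } m\le tN:\ \theta_m\le\theta_*,\ \text{ and } |F_j|\le K|\bW_j| \text{ for all } j<m\}.
\]
Throughout, $c$ and $C$ are positive constants which may change from line to line.

\section{From Learning Rules to a Scalar Control Problem}
\label{sec:control}

Write $\bW=\varrho\be$, with $|\be|=1$ and $\be\cdot\bB=\cos\theta$. Then $y=x\cos\theta+g\sin\theta$, where $x=\be\cdot\bv$ and $g$ are independent standard Gaussian variables. We introduce the scaled quantities
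\[
f=\frac{F}{\varrho\tan\theta},\qquad s=\frac{S}{\varrho\tan\theta},\qquad h=\bar h+x\cot\theta,\qquad \bar h=\frac{\beta}{\sin\theta}.
\]
If we put $\zeta=1$ and $|\bv_\perp|^2=N$, then $k=(h+g)\sin\theta$, observing $u$ is the same as observing $w=h+s$, and the linearisation of $N\Delta\Lambda$ in the increments (\ref{eq:increments}) equals $2fg-f^2$.

This suggests the following problem, for fixed $\theta\in(0,\pi/2)$. The triples $(h_m,g_m,T_m)$ are independent, and distributed as above. A \emph{strategy} is a sequence of bounded measurable functions $f_m(w,T)$. It generates
\begin{equation}
f_m=f_m(h_m+s_m,T_m),\qquad s_{m+1}=s_m+\kappa f_m,\qquad s_0=0,
\label{eq:control}
\end{equation}
and earns the \emph{reward} $2f_mg_m-f_m^2$ at step $m$. Let $V_L^K$ be the supremum of the mean total reward of $L$ steps, over strategies with $\sup f_m-\inf f_m\le K$ for all $m$, and let $V_L=\sup_KV_L^K$. We define
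\begin{equation}
\gamma^K=\inf_L\frac{V_L^K}{L},\qquad \gamma=\sup_K\gamma^K,\qquad \bar\gamma=\inf_L\frac{V_L}{L}.
\label{eq:gamma}
\end{equation}

We record four elementary properties.
\begin{enumerate}
\item[(i)] Shifting the argument $w$ shows that any other deterministic $s_0$ gives the same values. Conditioning on $s_L$ then shows that $V_L^K$ and $V_L$ are subadditive in $L$. So the infima in (\ref{eq:gamma}) are limits, and are approached monotonically along $L=2^j$.
\item[(ii)] The strategy $f_m(w+\kappa\sum_{j<m}b_j,T)-b_m$ produces the amplitudes $f_m-b_m$. The choice $b_m=\bra f_m\ket$ raises the mean total reward by $\sum b_m^2$, and makes $|f_m|\le K$.
\item[(iii)] The pair $(h,k)$ has a Gaussian density which is continuous in $\theta$. The mean rewards of all $L$-step strategies with $|f_m|\le K$ are therefore equicontinuous in $\theta$. Hence $V_L^K$ is continuous and $\gamma^K$ is upper semi-continuous.
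\item[(iv)] Put $f^*(h,T)=\bra g|h,T\ket$ and $I(\theta)=\bra f^{*2}\ket\le1$. Given $s_m=s$, the mean reward of step $m$ is $I-\ell_m(s)$, with the \emph{loss}
\begin{equation}
\ell_m(s)=\bra[f_m(h+s,T)-f^*(h,T)]^2\ket .
\label{eq:loss}
\end{equation}
The Hebbian choice $f=\varphi(T)\sin\theta$, with $\varphi$ a small multiple of $\sgn\bra y|T\ket$, earns $c\sin^2\theta$. Thus
\[
c\sin^2\theta\le\gamma^1\le\gamma\le\bar\gamma\le I .
\]
\end{enumerate}

For a function $\Gamma(\theta)\ge0$ let
\[
t[\Gamma]=\int_{\theta_*}^{\pi/2}\frac{2\cot\theta}{\Gamma(\theta)}\,d\theta
\]
be the time which the flow $d\Lambda/dt=\Gamma(\theta)$ takes to reach the target. For centred data one would have $s\equiv0$. The function $f^*$ is then the rule of \cite{KC}, and $t_0=t[I]$ is its learning time.

\begin{theorem}\label{thm:main}
The following holds for every teacher, bias and target, as $N\to\infty$.
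\begin{enumerate}
\item[(a)] If $t>t[\gamma]$ and $\epsilon>0$, there are $K<\infty$ and a sequence of rules with $\liminf\Pr\cA(t,K)\ge1-\epsilon$.
\item[(b)] If $t<t[\gamma]$, then $\Pr\cA(t,K)\to0$ for every $K<\infty$ and every sequence of rules.
\item[(c)] If $t<t[\bar\gamma]$, then $\Pr\cA(t,\infty)\to0$ for every sequence of rules.
\end{enumerate}
\end{theorem}

The optimal learning curve thus solves $d\Lambda/dt=\gamma(\theta)$. We define the \emph{price} of the bias, and its counterpart for rules with unbounded steps, by
\[
\Pi=t[\gamma]/t_0,\qquad \bar\Pi=t[\bar\gamma]/t_0\le\Pi .
\]
Our upper bounds will be proved for $\Pi$ and our lower bounds for $\bar\Pi$, so that both apply with or without a restriction on the step size.

Problem (\ref{eq:control}) contains a well-known one. Take a linear teacher $T=k$, for which $f^*=g$, and strategies which depend only on the residual $g-s$. The loss of two steps is then
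\[
\bra[f_0(g_0)-g_0]^2\ket+\bra[f_1(g_1-\kappa f_0(g_0))-g_1]^2\ket .
\]
This is the cost function of Witsenhausen's counterexample \cite{W}, with initial variance $\kappa^2$ and control weight $\kappa^{-2}$.

The main obstacle to part (a) is that a good strategy may depend on the exact value of $s_0$, whereas in the true process the factor $\zeta$ and the drift of $\bW$ gradually blur this value. The student must therefore recalibrate $S$ from time to time, without memory and at negligible cost. We use \emph{reset steps} with gain $a\in(0,1]$,
\begin{equation}
F=-au/\kappa,\qquad\text{i.e.}\qquad s\to(1-a)s-a(h-\bar h).
\label{eq:reset}
\end{equation}
A \emph{cycle} consists of reset steps with gains $1,\frac12,\ldots,\frac1n$, then $L$ steps of a strategy, and then reset steps with gains $\frac1n,\ldots,\frac12$. Its first step erases the past, so that a repeated cycle has a well-defined mean reward per step.

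\begin{lemma}\label{lem:cycle}
For all $\theta$, $K$ and $\epsilon>0$ there is a cycle with mean reward per step at least $\gamma^K(\theta)-\epsilon$.
\end{lemma}

\begin{proof}
Let $L=r^2$ with $r\to\infty$. Take a strategy in the class defining $V_L^K$, with mean total reward at least $L\gamma^K-1$. By (ii) we may assume $|f_m|\le K$.

We first prove a law of large numbers. Divide the steps into $r$ blocks of length $r$. Let $G_i$ be the mean reward of block $i$, and $b_m$ the mean of $f_m$ for $m$ in block $i$, both conditional on the earlier blocks. By (i) and (ii),
\[
0\le\sum_{m\in\text{block }i}b_m^2\le V_r^K-G_i,\qquad\text{while}\qquad \sum_i\bra V_r^K-G_i\ket\le rV_r^K-L\gamma^K+1=o(L).
\]
The total reward differs from $\sum G_i$, and $\sum f_m$ differs from $\sum b_m$, by a martingale with variance $O(rL)$. Consequently
\begin{equation}
\frac1L\sum_{m<L}(2f_mg_m-f_m^2)\to\gamma^K,\qquad \frac1L\sum_{m<L}f_m\to0\qquad\text{in probability}.
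\label{eq:lln}
\end{equation}

Now put $n=\lceil\alpha L\rceil$, with $\alpha>0$ fixed. After the first $n$ reset steps, $-s$ is the mean of $n$ independent copies of $h-\bar h$. The strategy therefore starts from a centred Gaussian $s_0$ with variance $\cot^2\theta/n$. It behaves as if it had started from zero and received the data $(h_m+s_0,g_m-s_0,T_m)$. The teacher field is unchanged by this shift. By convexity, the relative entropy of the shifted data with respect to the original data is thus at most
\[
H=\tfrac12L\bra s_0^2\ket(1+\tan^2\theta)\le(2\alpha\sin^2\theta)^{-1}.
\]
An event of original probability $p$ has shifted probability at most $(H+\log2)/\log(1/p)$. As $H$ is bounded, (\ref{eq:lln}) remains true for the shifted data. The true reward differs from the reward computed with $g_m-s_0$ by at most $2KL|s_0|$. Since $|f_m|\le K$ we have uniform integrability. So the $L$ steps earn on average $L\gamma^K-o(L)$, and $\bra s_L^2\ket=o(L^2)$.

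Reset steps have $\bra fg\ket=0$, and so cost $\bra f^2\ket$. Before the step with gain $1/j$, in the descent $\frac1n,\ldots,\frac12,1$, the value of $s$ is $js_L/n$ plus an independent centred variable with variance at most $\cot^2\theta$. Before each of the remaining reset steps $\bra s^2\ket\le\cot^2\theta$. The total cost of the reset steps is therefore at most
\[
\kappa^{-2}\big[\bra s_L^2\ket/n+C\cot^2\theta\big]=o(L).
\]
The mean reward per step tends to $\gamma^K/(1+2\alpha)$, and $\alpha$ is arbitrary.
\end{proof}

The passage from Lemma \ref{lem:cycle} to part (a), and the proofs of (b) and (c), are given in appendix \ref{app:limit}.

\section{Finite Bias: Corruption of the Student Field}

We first show that the rate $I$ of the centred theory can never be attained, and that convex rules cannot even approach it when the bias is strong.

\begin{theorem}\label{thm:finite}
Fix any teacher and any target.
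\begin{enumerate}
\item[(a)] $\bar\Pi>1$ for every $\kappa>0$.
\item[(b)] There is $c>0$ such that, for all sufficiently large $\kappa$, every sequence of convex rules has $\Pr\cA((1+c)t_0,K)\to0$ for every $K<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $\theta$. Given $T$, the law of $h$ is a convolution with a Gaussian. Its density is therefore positive, and $f^*(\cdot,T)$ is real analytic.

We claim that $f^*(\cdot,T)$ is non-constant with positive probability. Otherwise $f^*=\varphi(T)$, and $\psi(y)=\bra\varphi(T)|y\ket$ satisfies $\bra\psi(y)|x\ket=\bra g|x\ket=0$. A Hermite expansion gives $\psi=0$, so that $I=\bra\varphi(T)g\ket=\bra\psi(y)g\ket=0$, contrary to (iv). It follows from the claim that the law of $f^*$ is not carried by a countable set.

Suppose that for some biases $\kappa_n$ there are two-step strategies $(f_0^n,f_1^n)$ whose mean total loss tends to zero. Along a subsequence, for almost every first example $\omega=(h_0,T_0)$, we have $f_0^n(\omega)\to f^*(\omega)$, and the second loss at $s_n(\omega)=\kappa_nf_0^n(\omega)$ tends to zero. For any countable set of such $\omega$, a further subsequence satisfies
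\begin{equation}
f_1^n(\,\cdot+s_n(\omega),T)\to f^*(\cdot,T)\quad\text{locally in }L^2,\text{ for almost every }T.
\label{eq:two}
\end{equation}

(a) If $\kappa_n=\kappa$, then (\ref{eq:two}) for two examples $\omega,\omega'$ shows that $f^*(\cdot,T)$ has the period $\kappa[f^*(\omega)-f^*(\omega')]$. We can choose pairs for which these periods are non-zero and tend to zero. Then $f^*(\cdot,T)$ is constant, a contradiction. So $\bar\gamma\le V_2/2<I$ for every $\theta$.

(b) Suppose that $\kappa_n\to\infty$ and that each $f_1^n$ is non-increasing. Choose $\omega,\omega'$ with $f^*(\omega)<f^*(\omega')$, so that $s_n(\omega')-s_n(\omega)\to\infty$. Then (\ref{eq:two}) gives $f^*(h,T)\ge f^*(h',T)$ for all $h,h'$, again a contradiction. The value $V_2^{\rm cvx}$ for non-increasing strategies thus obeys $\limsup_{\kappa\to\infty}V_2^{\rm cvx}<2I$ for every $\theta$. Fatou's lemma gives $\liminf_{\kappa\to\infty}t[V_2^{\rm cvx}/2]>t_0$, and Lemma \ref{lem:converse} of appendix \ref{app:limit} completes the proof.
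\end{proof}

\section{Strong Bias: Protection by Quantisation}

The proof above shows where the loophole is. The second step can be correct for many values of $s$ at once, provided these values are far apart.

\begin{theorem}\label{thm:strong}
There is an absolute constant $C$ such that, for every teacher, every $\theta$ and every $\kappa\ge2$,
\begin{equation}
I(\theta)-\gamma(\theta)\le C\,\frac{1+\cot^2\theta\,\log\kappa}{\kappa^2}.
\label{eq:modulo}
\end{equation}
Hence $\Pi=1+O(\kappa^{-2}\log\kappa)$ as $\kappa\to\infty$, for every teacher and every target.
\end{theorem}

\begin{proof}
Put $d=8\sqrt{\log\kappa}\,\cot\theta$ and $\delta=d/\kappa$. Let $[w]$ be the representative of $w$ modulo $d$ in the interval $[\bar h-d/2,\bar h+d/2)$. At every step use the function $f(w,T)$ obtained by clipping $f^*([w],T)$ to $[-\kappa,\kappa]$ and rounding towards zero to a multiple of $\delta$.

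Then $s_m\in d\mathbb Z$ for all $m$, so that $[w]=[h]$. Moreover $[h]=h$ unless $|x|\ge4\sqrt{\log\kappa}$, an event of probability at most $2\kappa^{-8}$. Since $\bra f^{*4}\ket\le\bra g^4\ket=3$, the loss of each step is at most
\[
2\delta^2+2\bra f^{*2}\one_{|f^*|>\kappa}\ket+2\bra(\kappa^2+f^{*2})\one_{[h]\ne h}\ket\le2\delta^2+C\kappa^{-2}.
\]
This proves (\ref{eq:modulo}). The last statement follows because $I\ge c\sin^2\theta_*$ on $[\theta_*,\pi/2)$.
\end{proof}

\section{Asymptotics of the Optimal Generalisation Error}

The bound (\ref{eq:modulo}) becomes useless when $\theta\to0$ at fixed $\kappa$, which is the regime of the $0.88/t$ law. We now treat this regime for the perceptron teacher. In this section $c$ and $C$ depend on $\beta$ only.

\begin{theorem}\label{thm:perceptron}
Let $T=\sgn k$.
\begin{enumerate}
\item[(a)] $\sup_{\theta_*}\Pi$ is a bounded function of $\kappa$, and tends to $1$ both for $\kappa\to0$ and for $\kappa\to\infty$.
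\item[(b)] For every $\kappa>0$ and all sufficiently small $\theta_*$,
\[
1+c\min\{\kappa,\kappa^{-1/2}\}\ \le\ \bar\Pi\ \le\ \Pi\ \le\ 1+C\min\{\kappa,\kappa^{-1/2}\log^{3/2}(2+\kappa)\}.
\]
\item[(c)] For every $\kappa>0$, every $\eta\in(0,1]$ and all sufficiently small $\theta_*$, every sequence of $\eta$-Lipschitz rules has $\Pr\cA(c\eta^{-1/2}t_0,\infty)\to0$.
\end{enumerate}
\end{theorem}

Since $|\bxi|^2\simeq(1+\kappa)N$, the usual stability condition for (\ref{eq:rule}) is that the rule be $\eta$-Lipschitz with $\eta\le2/(1+\kappa)$. By part (c), every rule obeying it pays a price of at least $c\sqrt\kappa$ for strong bias, whatever its schedule. This includes the AdaTron rule $F=-\eta u\one_{uT<0}$ discussed in \cite{RHC}.

To translate the theorem into a statement about the generalisation error $E_g=\Pr(\sgn u\ne T)$, let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. The student's answer is a function of $(x,z)$. Hence $E_g\ge e(\theta)-o(1)$, where $e(\theta)=\bra\Phi(-|h|)\ket$ is the least error with which $T$ can be predicted from $x$. This function is continuous, and it is non-decreasing because $x$ at a larger angle is a noisy version of $x$ at a smaller one. The bound is attained at $S=\varrho\beta/\cos\theta$. The rule of Theorem \ref{thm:main}(a) can approach this value with a bounded number of final steps: reset steps with gains $1,\ldots,\frac1n$, followed by one step of constant amplitude.

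The optimal error at a prescribed time $t$ is therefore $e(\theta_*)$, with $\theta_*$ determined by $t[\gamma]=t$. The asymptotics (\ref{eq:asymp}) of appendix \ref{app:integrals} give
\begin{equation}
E_g^{\rm opt}(t)=\big(c_{\rm KC}+o(1)\big)\frac{\Pi}{t}\quad(t\to\infty),\qquad
c_{\rm KC}=\frac{2\sqrt{2/\pi}}{\int\phi(h)^2/[\Phi(h)\Phi(-h)]\,dh}\approx0.88,
\label{eq:Eg}
\end{equation}
with $\Pi$ bounded as in part (b).

We turn to the proof of Theorem \ref{thm:perceptron}. We have $f^*=T\lambda(Th)$, where $\lambda=\phi/\Phi$ is decreasing and $1$-Lipschitz, and $c\theta\le I\le C\theta$. The other elementary estimates we need are listed in appendix \ref{app:integrals}.

\subsection*{Upper bound for weak and moderate bias}

Let $\varphi(w,T)$ be $f^*(w,T)$ clipped at a high level, minus the constant which makes $\bra\varphi(h,T)\ket=0$. Use $f_m=\varphi$ at every step. Since $\varphi$ is non-increasing and $1$-Lipschitz in $w$,
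\[
\chi(s):=\bra[\varphi(h+s,T)-\varphi(h,T)]^2\ket\le-s\bra\varphi(h+s,T)\ket .
\]
It follows that
\[
\bra s_{m+1}^2\ket-\bra s_m^2\ket\le-2\kappa\bra\chi(s_m)\ket+2\kappa^2\big(\bra\chi(s_m)\ket+I\big).
\]
For $\kappa<1$ the time average of $\bra\chi(s_m)\ket$ is thus at most $\kappa I/(1-\kappa)$. Sending the clipping level to infinity, we obtain
\begin{equation}
1-\gamma/I\le\kappa/(1-\kappa)\qquad(\kappa<1).
\label{eq:weak}
\end{equation}
If a strategy is multiplied by $\alpha<1$ and $\kappa$ is divided by $\alpha$, the path of $s$ is unchanged, and the reward is at least $\alpha$ times the original one. So $\kappa\gamma$ is non-decreasing in $\kappa$, and (\ref{eq:weak}) at $\kappa=\frac13$ gives
\begin{equation}
\gamma\ge I/(6\kappa)\qquad(\kappa\ge\tfrac13).
\label{eq:moderate}
\end{equation}

\subsection*{Upper bound for strong bias}

Let $\kappa$ be large and $\theta\le\kappa^{-1/2}$. Put
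\[
U=\sqrt{2\log\kappa},\qquad \delta=U^3\sqrt{\theta+1/\kappa},\qquad d=\kappa\delta .
\]
At every step we use the rounded optimal rule near the decision boundary, and a perceptron step on gross errors:
\begin{equation}
f(w,T)=\begin{cases}T\delta\lfloor\lambda(Tw)/\delta\rfloor&\text{if }|w|\le U,\\ T\delta&\text{if }Tw<-d/2,\\ 0&\text{otherwise.}\end{cases}
\label{eq:return}
\end{equation}
Then $s=jd$ with $j$ an integer. For $j\ne0$ let $q_j$ be the probability of a perceptron step towards $j=0$. For $j>0$ such a step occurs whenever $T=-1$ and $-jd/2<h<0$, and similarly for $j<0$. Hence
\[
q_j\ge c\min\{\theta d|j|,1\}.
\]
All other moves have $|w|\le U$ or $Th<0$. Their total probability is at most $C\theta U$, and their amplitude is at most $U+1$. By (\ref{eq:moments}) the losses obey
\[
\ell(0)\le C\theta(U\delta^2+e^{-U^2/2})\le C\theta\delta,\qquad \ell(jd)\le2I+2\bra f^2\ket\le C\theta U^3+2\delta^2q_j\quad(j\neq0).
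\]

Consider the subadditive function
\[
G(j)=\sum_{i=1}^{|j|}\Big(\delta^2+\frac{U^3}{di}\Big).
\]
For $j\ne0$ the steps towards the origin lower $G$ on average by
\[
q_j\Big(\delta^2+\frac{U^3}{d|j|}\Big)\ge\max\{\delta^2q_j,\ c\theta U^3\},
\]
where we used $\delta^2\ge\theta U^3$ in the case $\theta d|j|>1$. Any other move, of amplitude $f$, raises $G$ by at most $G(f/\delta)\le\delta|f|+\delta/U$. Here we used $U^3/d\le\delta/U^3$ and $1+\log(|f|/\delta)\le U^2$.

For $j\ne0$ the mean increase due to these other moves is at most $C\theta U^2\delta$, which is negligible compared with $\theta U^3$. For $j=0$ it is at most $C\theta\delta$, because there $\bra|f|\ket\le C\theta$. With a sufficiently large constant $C_1$ we therefore have
\[
\ell(jd)+C_1\bra\Delta G\ket\le C\theta\delta\qquad\text{for all }j.
\]
Summing over time, with $G\ge0$ and $G(0)=0$, gives
\begin{equation}
1-\gamma/I\le C(\log\kappa)^{3/2}\sqrt{\theta+1/\kappa}\qquad(\theta\le\kappa^{-1/2}).
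\label{eq:strong}
\end{equation}

\subsection*{Lower bounds}

Take $\theta\le1$ and an arbitrary strategy of $L$ steps, with mean total loss $\cL$. We run two copies $s_m,\tilde s_m$ of (\ref{eq:control}), and write $D=s-\tilde s$ and $\ell=\ell_m(s)+\ell_m(\tilde s)$. Let $\mu_s$ be the law of the observation $(h+s,T)$. In appendix \ref{app:integrals} we show that, for the function $f$ used at any step,
\begin{align}
\ell&\ge c\theta\min\{D^2,1\}\qquad\text{if }|D|\le1/\theta,\label{eq:twopoint}\\
\Big|\int f\,d(\mu_s-\mu_{\tilde s})\Big|&\le C|D|(\theta+\ell),\label{eq:hellinger}\\
\int|f|\,d|\mu_s-\mu_{\tilde s}|&\le C\sqrt{|D|}\,(\theta+\ell).\label{eq:tv}
\end{align}

The restriction in (\ref{eq:twopoint}) will be harmless. We shall have $L\le C_\kappa/\theta$, with $C_\kappa$ depending on $\kappa$ and $\beta$, and we may assume $\cL\le\theta L$, since otherwise there is nothing to prove. Then $\sum\bra f_m^2\ket\le C\theta L$, so that $\bra\max_m|s_m|\ket\le C\kappa L\sqrt\theta$. For any coupling of the two copies this gives
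\begin{equation}
\Pr\big(\max_m|D_m|>1/\theta\big)\le C_\kappa\sqrt\theta .
\label{eq:exit}
\end{equation}

\medskip\noindent\emph{Weak bias.} Let the copies be independent, and put $\psi(D)=1-e^{-D^2/2}$. The increment of $D$ is $X=\kappa(f-\tilde f)$. The variable $X^*=\kappa(f^*-\tilde f^*)$ satisfies
\[
\bra X^{*2}\ket=2\kappa^2I,\qquad\bra X^{*4}\ket\le C\kappa^4\theta,\qquad\bra(X-X^*)^2\ket\le2\kappa^2\ell .
\]
The remainder $\psi(D+X)-\psi(D)-\psi'(D)X$ is always at least $-X^2/2$, and it is at least $X^2/4$ if $|D|,|X|\le\frac14$. Also $X^2\one_{|X|>1/4}\le4(X-X^*)^2+256X^{*4}$. For $\kappa$ below some constant $\kappa_0$ and $|D|\le\frac14$, the mean remainder is therefore at least $c\kappa^2\theta-C\kappa^2\ell$. The same bound holds for $\frac14<|D|\le1/\theta$, because there $\ell\ge c\theta$ and $\bra X^2\ket\le C\kappa^2\ell$.

By (\ref{eq:hellinger}) and (\ref{eq:twopoint}), the linear term obeys
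\[
|\psi'(D)\bra X\ket|\le C\kappa\min\{D^2,1\}(\theta+\ell)\le C\kappa\ell .
\]
Thus $\bra\Delta\psi\ket\ge c_1\kappa^2\theta-C\kappa\ell$ as long as $|D|\le1/\theta$. Take $L=\lceil4/(c_1\kappa^2\theta)\rceil$, and stop when $|D|$ exceeds $1/\theta$. For small $\theta$, (\ref{eq:exit}) and $\psi\le1$ give $1\ge\frac12c_1\kappa^2\theta L-C\kappa\cL$. Hence $\cL\ge c\kappa\theta L$.

\medskip\noindent\emph{Moderate and strong bias.} Let $\kappa\ge\kappa_0$, $n=\lceil1/\theta\rceil$ and $L=2n$. We show that $\cL\ge c\kappa^{-1/2}$, and may assume that $\cL$ is below a small constant.

Run the copies independently at first. At each step $f^*-\tilde f^*\ge\frac12$ has probability at least $c\theta$, since it holds when $T=1$, $-1\le h\le0$ and $\tilde T=-1$. With probability at least $c$ this happens among the first $n$ steps. With probability at least $1-128\cL$, all $|f-f^*|$ and $|\tilde f-\tilde f^*|$ are at most $\frac18$. If both events occur, $D$ makes a jump of at least $\kappa/4$. The first time $m_1$ at which $|D|\ge\kappa/8$ thus satisfies $\Pr(m_1\le n)\ge c_2>0$.

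On the event $m_1\le n$, we couple the two observations maximally from time $m_1$ onwards. This does not alter the law of either copy. Let $m_2$ be the first time from $m_1$ on at which $|D|\le\kappa/32$, or $|D|>1/\theta$, or step $L$ is reached. Between $m_1$ and $m_2$ we have $\ell\ge c\theta$, by (\ref{eq:twopoint}). Since $D$ changes only when the two observations differ, (\ref{eq:tv}) gives
\[
\Big\bra\Big|\sqrt{|D+X|}-\sqrt{|D|}\Big|\Big\ket\le\frac{\bra|X|\ket}{\sqrt{|D|}}\le\frac{\kappa}{\sqrt{|D|}}\int|f|\,d|\mu_s-\mu_{\tilde s}|\le C\kappa\ell .
\]
The mean total variation of $\sqrt{|D|}$ between $m_1$ and $m_2$ is thus at most $C\kappa\cL$.

The first way of stopping requires a variation of at least $c\sqrt\kappa$, and so has probability at most $C\sqrt\kappa\,\cL$. The second is covered by (\ref{eq:exit}). The third requires $\sum\ell\ge c\theta n\ge c$, and so has probability at most $C\cL$. Therefore $c_2\le C\sqrt\kappa\,\cL+C_\kappa\sqrt\theta$, which proves the claim for small $\theta$.

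\medskip
Since $\bar\gamma\le V_L/L$ and $I\le C\theta$, the two cases together give
\begin{equation}
1-\bar\gamma/I\ge c\min\{\kappa,\kappa^{-1/2}\}\qquad\text{for }\theta\le\theta_0(\kappa,\beta).
\label{eq:lower}
\end{equation}

\subsection*{Conclusion of the proof}

For $\theta\ge\kappa^{-1/2}$ and large $\kappa$, (\ref{eq:modulo}) gives $1-\gamma/I\le C\kappa^{-1/2}\log\kappa$. Combined with (\ref{eq:weak}), (\ref{eq:moderate}) and (\ref{eq:strong}), this shows that $\sup_\theta I/\gamma$ is bounded in $\kappa$ and tends to $1$ at both ends. Now $\Pi$ is the average of $I/\gamma$ over $[\theta_*,\pi/2)$ with weight $\cot\theta/I$, and $\bar\Pi$ is the corresponding average of $I/\bar\gamma$. This proves (a).

For small $\theta$ the weight is of order $\theta^{-2}$, so that it concentrates near zero as $\theta_*\to0$. Part (b) then follows from (\ref{eq:weak})--(\ref{eq:moderate}), (\ref{eq:strong}) and (\ref{eq:lower}).

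By (\ref{eq:lipschitz}), one step of an $\eta$-Lipschitz strategy earns at most $C\theta(\sqrt\eta+\theta)$. Lemma \ref{lem:converse} with $L=1$ gives (c). \qed

\section{Discussion}

We have extended the theory of optimal on-line learning to structurally biased inputs. The step-by-step optimisation of the centred theory is replaced by a control problem for the bias overlap $S$, whose value gives the optimal learning curve. The bias produces an eigenvalue $1+\kappa N$ in the second-moment matrix. Yet for a perceptron teacher it costs plain stochastic gradient descent only a bounded factor, and almost nothing when it is strong. The difficult case is that of intermediate bias, where $S$ moves enough to spoil the student field but not enough to be decoded from it. Convex losses cannot exploit strong bias fully, and smooth losses with conventional learning rates are slowed down without bound.

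These results describe the limits of rules of the form (\ref{eq:rule}). A learner with additional memory could estimate the mean input and subtract it. The rules we construct need to know $\kappa$, $\beta$ and $P(\cdot|k)$, their cycles may be long, and their error is small at a time fixed in advance rather than at all times. The limit $N\to\infty$ is always taken first.

Several points remain open. We have no closed form for $\gamma$, which in view of the link with Witsenhausen's problem is not surprising. We have not proved $\gamma=\bar\gamma$, so for rules with unbounded relative steps the optimal time is only located between $t[\bar\gamma]$ and $t[\gamma]$. The two bounds for strong bias in Theorem \ref{thm:perceptron}(b) differ by a logarithmic factor. Finally, our lattice depends on the input having an almost constant component along $\bA$. A large eigenvalue of the covariance matrix would not have this property, and its price may behave quite differently.

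\appendix
\section{Gaussian Integrals and Estimates}
\label{app:integrals}

Here $T=\sgn(h+g)$. The density of $h$ is $p(h)=\tan\theta\,\phi(h\tan\theta-\beta/\cos\theta)$, and that of $(h,T)$ is $q(h,T)=p(h)\Phi(Th)$. Dominated convergence gives, for $\theta\to0$,
\begin{equation}
I\sim c_0\phi(\beta)\theta,\qquad e(\theta)\sim\sqrt{\tfrac2\pi}\,\phi(\beta)\theta,\qquad t_0\sim\frac{2}{c_0\phi(\beta)\theta_*}\quad(\theta_*\to0),
\label{eq:asymp}
\end{equation}
where $c_0=\int\phi(h)^2/[\Phi(h)\Phi(-h)]\,dh$. Together with (iv) this shows that $c\theta\le I\le C\theta$ for all $\theta$.

From now on $\theta\le1$. Then $p\le C\theta$ everywhere, and $p\ge c\theta$ for $|h|\le2/\theta$. As $\lambda(h)\le1+|h|$, we obtain, for $U\ge1$,
\begin{equation}
\Pr(Th<0)+\bra|f^*|\ket+\bra f^{*4}\ket\le C\theta,\qquad \bra f^{*2}\one_{|h|>U}\ket\le C\theta e^{-U^2/2}.
\label{eq:moments}
\end{equation}

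To prove (\ref{eq:twopoint}), let $D>0$ and consider the observations with $T=1$ and $w=s+h$, $0\le h\le1$. On this set both $\mu_s$ and $\mu_{\tilde s}$ have density at least $c\theta$. The values which $f$ is required to approximate are $\lambda(h)$ and $\lambda(h+D)$, and these differ by at least $c\min\{D,1\}$.

Next we have
\[
\sum_T\int|\partial_hq|\,dh\le C\theta,\qquad \sum_T\int\frac{(\partial_hq)^2}{q}\,dh=\tan^2\theta+I\le C\theta .
\]
The total variation distance between $\mu_s$ and $\mu_{\tilde s}$ is therefore at most $C\theta|D|$, and their squared Hellinger distance is at most $C\theta D^2$. Moreover
\[
\int f^2d(\mu_s+\mu_{\tilde s})\le4I+2\ell\le C(\theta+\ell).
\]
The Schwarz inequality now gives (\ref{eq:hellinger}) and (\ref{eq:tv}).

Finally, let $f$ be $\eta$-Lipschitz with $\eta\le1$. Fix $T$ and put $b=|f(0,T)|$. Then $\int|ff^*|q\,dh=\int|f|p\phi\,dh\le C\theta(b+\eta)$. Since $|f|\ge b/2$ for $0\le Th\le b/2\eta$, we also have $\int f^2q\,dh\ge cb^2\min\{\theta b/\eta,1\}$. Maximising over $b$ and summing over $T$ gives
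\begin{equation}
\bra2fg-f^2\ket=\bra2ff^*-f^2\ket\le C\theta(\sqrt\eta+\theta).
\label{eq:lipschitz}
\end{equation}

\section{Analysis of the Large $N$ Limit}
\label{app:limit}

Call a step \emph{regular} if $|x|,|g|,|z|\le\log N$ and $\big||\bv_\perp|^2/N-1\big|\le1/\log N$. The probability that a step is not regular vanishes faster than any power of $N$. In pathwise estimates we may therefore assume that all $O(N)$ steps under consideration are regular.

\subsection*{Freezing the slow variables}

Consider $L$ steps from a given state $(\bW_0,S_0)$. The \emph{frozen process} is defined by using the fields
\[
u_m=S_0\zeta_m+\kappa\sum_{j<m}F_j+\bW_0\cdot\bv_m,\qquad k_m=\beta+y_m ,
\]
and replacing $N(\Delta Q,\Delta R)$ by $(2F_m\bW_0\cdot\bv_m+F_m^2,\ F_my_m)$. Conditional on the $z_m$, it is an instance of (\ref{eq:control}). The scaling of section \ref{sec:control} preserves monotonicity and Lipschitz constants.

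\begin{lemma}\label{lem:freeze}
Fix $L$ and a bound on the functions $F_m$, and let $(Q,\theta)$ start in a compact subset of $(0,\infty)\times(0,\pi/2)$; the value $\theta=\pi/2$ may also be included. At each of the $L$ steps $N(\Delta Q,\Delta R)$ has bounded moments, and its mean differs from the frozen mean by $o(1)$, uniformly in $S_0$ and in the rule. If $|S_0|\le\log N$, the term $S_0\zeta_m$ may be replaced by $S_0$.
\end{lemma}

\begin{proof}
The moment bounds follow from (\ref{eq:increments}). We couple the two processes step by step. Suppose that they have had the same $(z,u,k,T)$ so far, and give them the same $z_m$. On regular steps $|\bW_m-\bW_0|=O(N^{-1/2})$, and
\[
S_m\zeta_m-S_0\zeta_m-\kappa\sum_{j<m}F_j=\kappa\sum_{j<m}F_j(\zeta_j\zeta_m-1)=O(N^{-1/2}\log N).
\]
The two conditional laws of $(u_m,k_m)$ are thus uniformly non-degenerate Gaussians whose parameters differ by $o(1)$. So $(u_m,k_m,T_m)$ can be made to agree with probability $1-o(1)$. When they agree, the amplitudes coincide, and $y=k-\beta\zeta$ and $\bW\cdot\bv=u-S\zeta$ differ from their frozen values by $o(1)$. The moment bounds take care of the complementary event. For the last statement, note that $S_0(\zeta_m-1)=o(1)$.
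\end{proof}

\subsection*{No rule is faster}

\begin{lemma}\label{lem:converse}
Fix $L$, and consider any sequence of rules.
\begin{enumerate}
\item[(a)] If $K<\infty$, $K'=4K\cot\theta_*$ and $t<t[V_L^{K'}/L]$, then $\Pr\cA(t,K)\to0$. For convex rules the supremum defining $V_L^{K'}$ may be restricted to non-increasing strategies.
\item[(b)] If $t<t[V_L/L]$, then $\Pr\cA(t,\infty)\to0$. For $\eta$-Lipschitz rules and $L=1$, the supremum may be restricted to $\eta$-Lipschitz strategies.
\end{enumerate}
\end{lemma}

Parts (b) and (c) of Theorem \ref{thm:main} follow by monotone convergence along $L=2^j$.

\begin{proof}
The updated $\bW$ lies in the plane spanned by $\be$ and $\bv_\perp$. Projecting $\bB$ on this plane shows that $\sin^2\theta$ is multiplied by at least $1-g^2/(|\bv_\perp|^2-x^2)$. On a regular step, for any amplitude, we thus have
\begin{equation}
N\Delta\Lambda\le2g^2 .
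\label{eq:apriori}
\end{equation}
For $\theta$ in a compact subset of $(0,\pi/2)$, direct substitution of (\ref{eq:increments}) gives, uniformly in $f$,
\begin{equation}
1-e^{-\Delta\Lambda}=\frac{2fg-(1+o(1))f^2}{(1+o(1))(N+f^2\tan^2\theta)} .
\label{eq:exact}
\end{equation}

Divide time into blocks of $L$ steps. Fix $\theta_1<\pi/2$ and $\epsilon>0$. For each block which starts with $\theta\in[\theta_*,\theta_1]$ we construct a variable $Z$ that bounds $N$ times the increment of $\Lambda$ over the block. In case (a) this bound is required only if the step bound $K$ is respected. Conditional on the past, $Z$ will satisfy
\begin{equation}
\bra Z\ket\le\mathcal V(\theta)+\epsilon+o(1),\qquad\bra Z^2\ket\le C .
\label{eq:Z}
\end{equation}
Here $\mathcal V$ is the best mean reward of $L$-step strategies which belong to the relevant class and are bounded by a fixed constant. By (iii), $\mathcal V$ is continuous. We rescale so that $Q=1$ at the start of the block, and define $f$ using the initial $\varrho$ and $\theta$.

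In case (a), modify the rule within the block by clipping $F$ to $[-2K,2K]$. This preserves monotonicity, gives $|f|\le K'/2$, and changes nothing if the step bound is respected. Let $Z$ be $N^{-1/2}$ plus the linearisation of $N\Delta\Lambda$ in the block increments of $(Q,R)$ for the modified process. On regular steps the linearisation error is $O(N^{-1}\log^2N)$. Lemma \ref{lem:freeze} gives (\ref{eq:Z}).

In case (b), take $M$ large and put $M_j=4^{L-j}M$ for $0\le j<L$. Modify the rule by replacing the amplitude at step $j$ with zero whenever $|f|>M_j$. Let $Z_0$ be defined from this process, driven by the same inputs, as $Z$ was above. Let $\mathcal E$ be the event that $|g|\le M/4$ throughout the block, in both processes. Suppose that $\mathcal E$ holds and that the two processes first differ at step $j$. From that step onwards, by (\ref{eq:exact}) and (\ref{eq:apriori}), $N$ times the true gain in $\Lambda$ is at most
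\[
-\tfrac12M_j^2+\tfrac18(L-j)M^2\le-\tfrac14M_j^2 .
\]
For the modified process it is at least $-2\sum_{i>j}M_i^2\ge-\frac2{15}M_j^2$. We may therefore take $Z=Z_0$ on $\mathcal E$, and $Z=2\sum g^2$ otherwise. By the Schwarz inequality $\bra Z\ket\le\bra Z_0\ket+C_LM^2e^{-M^2/64}$, which gives (\ref{eq:Z}) for large $M$.

If $L=1$ we may clip $f$ at $\pm M_0$ instead. On $\mathcal E$, by (\ref{eq:exact}), this lowers $N\Delta\Lambda$ by at most $o(1)$, which we add to $Z$. Clipping preserves the Lipschitz constant.

By the hypothesis on $t$ we can choose $\theta_1$, $\epsilon$ and a smooth non-decreasing function $\Psi(\Lambda)$ such that
\[
\Psi(0)=0,\qquad\Psi(\infty)>t,\qquad\Psi'\le L/(\mathcal V+\epsilon),
\]
with the support of $\Psi'$ corresponding to a compact subset of $(\theta_*,\theta_1)$. By (\ref{eq:apriori}), blocks starting outside $[\theta_*,\theta_1]$ do not increase $\Psi$. Every other block increases it by at most $\Psi'Z/N+CZ^2/N^2$, whose conditional mean is at most $(L+o(1))/N$. The martingale part of the sum of these terms has variance $O(1/N)$.

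By Doob's inequality, with probability tending to one, $\Psi\le t+o(1)$ at the end of every block up to time $t$, as long as the step bound has been respected. But by (\ref{eq:apriori}), the target can only be reached in a block which starts with $\Psi=\Psi(\infty)>t$.
\end{proof}

\subsection*{The rate $\gamma$ is attained}

We now prove Theorem \ref{thm:main}(a). By dominated convergence $t[\gamma^K]\to t[\gamma]$ as $K\to\infty$, so we fix $K\ge1$ with $t[\gamma^K]<t$.

\medskip\noindent\emph{The macroscopic flow.} A cycle designed for given $(\varrho_0,\theta_0)$ translates into a sequence of functions $F_m(u,T)$, which can be applied at any $(Q,R)$. Consider the frozen process with $\zeta=1$. After the first step of a cycle $S=-\bW\cdot\bv$, whatever happened before. Call a \emph{period} the remaining steps of this cycle together with the first step of the next. Let $b(Q,R)$ be the mean of $N(\Delta Q,\Delta R)$ per step over a period. It is the integral of a fixed function of polynomial growth against a product of Gaussian densities with covariance $\big(\begin{smallmatrix}Q&R\\R&1\end{smallmatrix}\big)$. Hence $b$ is smooth for $Q>R^2$.

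We steer the flow $d(Q,R)/dt=b(Q,R)$ by switching between cycles. We begin with the cycle consisting of one reset step and one Hebbian step $F=\varphi(T)$, with $\varphi$ as in (iv). At $R=0$ it has $dR/dt>0$. An arbitrarily short time thus brings us to $R>0$ and to some angle $\theta_1<\pi/2$.

Fix $\alpha>0$. By Lemma \ref{lem:cycle}, the continuity of $b$ and the upper semi-continuity of $\gamma^K$, every $(\varrho_0,\theta_0)$ has a cycle for which
\[
d\Lambda/dt\ge(1-\alpha)\gamma^K(\theta)
\]
in a neighbourhood of that point. In the coordinates $(\log\varrho,\theta)$, the size of the neighbourhood and the speed of the flow in it do not depend on $\varrho_0$, by scale invariance. Finitely many of these neighbourhoods, shrunk by a factor two, cover the angles in $[\theta_*/2,\theta_1]$. At each switching time we choose a cycle whose shrunken neighbourhood contains the current angle, scale it to the current $\varrho$, and follow it for a fixed short time. For small $\alpha$ this deterministic path passes strictly below $\theta_*$ before time $t$, after finitely many switches.

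\medskip\noindent\emph{The microscopic process.} The actual rule repeats the same cycles during the same time intervals. The only change is that in reset steps we clip $au$ to $[-M,M]$, so that all amplitudes are bounded. We stop the process if $(Q,R)$ leaves a small compact neighbourhood of the path, or if a step is not regular.

Put $X=\bW\cdot\bv$. A clipped reset step has the form $S\to(1-a'\zeta^2)S-a'\zeta X$ with $0\le a'\le1$, and so increases $|S|$ by at most $2|X|$. If the gain is $1$, the new value $S'$ satisfies $\zeta S'=u-\zeta^2\,{\rm clip}(u)-X$. For large $N$ this gives
\[
|S'|\le(|S|-M/2)_++4|X|+1 .
\]
The values $S_i$ at the starts of successive cycles therefore obey
\[
\bra e^{|S_{i+1}|}\ket\le C\big(1+e^{-M/2}\bra e^{|S_i|}\ket\big),
\]
with $C$ independent of $M$. For large $M$ it follows that $\bra e^{|S_i|}\ket\le2C$ for all $i$.

Now condition on the state at the start of cycle $i$, and apply Lemma \ref{lem:freeze} to this cycle and the next. In the frozen process, with or without clipping, all fields and amplitudes are bounded by $Y=C(1+|S_i|+\sum|X|)$, where the sum runs over the two cycles. Clipping has no effect unless $Y>M$. It thus changes the mean increments by at most $C\bra Y^2\one_{Y>M}\ket\le Ce^{|S_i|}/M$.

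So the conditional mean of $N(\Delta Q,\Delta R)$ per step over period $i$ equals $b(Q,R)+\varepsilon_i$, with $\bra|\varepsilon_i|\ket\le C/M+o(1)$. The deviations from these conditional means form one sequence of martingale differences for even $i$ and another for odd $i$. Their accumulated effect on $(Q,R)$ is of order $N^{-1/2}$. The finitely many cycles at the switching times are negligible.

By Gronwall's lemma, the mean of the maximal distance between the stopped process and the deterministic path is at most $C/M+o(1)$. For large $M$, with probability at least $1-\epsilon$, the process is therefore never stopped and reaches the target before time $t$. Along the way $|\bW|$ is bounded below and the amplitudes are bounded above, so that the relative step size is bounded. \qed

\end{document}
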